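# Approximation-Free Tracking of Fully Actuated Euler–Lagrange Systems Costs a Factor Θ(n) in Monitoring Rate at a Fixed Torque Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how much faster a torque-limited controller must act when it has no model of the plant. We consider fully actuated Euler–Lagrange systems with $n$ degrees of freedom and bounded disturbances, observed through joint encoders or through an unknown smooth change of coordinates, such as an uncalibrated camera. The torque required along a planned prescribed-time motion is assumed to stay a distance $2\delta$ inside a convex set of admissible torques of diameter $\rho\delta$, where $\delta$ is at most the disturbance bound. We construct a periodic event-triggered policy that uses no inertia bounds and no control directions. Suppose that some model-based controller with minimum inter-event time $H$ keeps the error in a sufficiently small symmetric convex tube. Then the proposed policy keeps the same tube, under the same torque limits, with monitoring period $H/(1600\rho^3n)$. Conversely, for $n\ge4$ there is a family of constant inertia matrices on which every deterministic model-free controller that respects the tube from time zero needs an inter-event time of at most $3H/(n-3)$. For fixed $\rho$, the worst-case cost of the missing model is therefore of order $n$, however ill-conditioned the inertia is.

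## 1 Introduction

Approximation-free controllers aim to meet state, input and temporal (SIT) constraints for an Euler–Lagrange (EL) system without using or estimating its dynamics [2]. Kashyap, Karnan, Jagtap and Keshavan [1] proposed a periodic event-triggered control (PETC) scheme of this kind. They gave a sufficient bound on its monitoring period in terms of bounds on the model, and named vision in the loop as a future direction. A sufficient bound does not show how much of the required speed is caused by the disturbance and how much by the absence of a model. This article separates the two.

Sampled-data funnel controllers [3, 4] assume a sign-definite input matrix with known bounds, from which both the input level and the sampling period are computed. The event-triggered funnel controller of [5] has the identity as its input matrix. The velocity-free design of [6] certifies a delay that shrinks with the condition number of the inertia. These results are not compared with the best period available to a controller that knows the plant.

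With an uncalibrated sensor, the input matrix is no longer sign-definite. The classical remedies are Nussbaum gains [7] and switching through a spectrum-unmixing set [8, 9]. They search for a stabilising direction and are not designed to give transients polynomial in $n$ under prescribed input limits. Other designs estimate the matrix by secant updates [10] or under an excitation condition [11].

The closest dimension-explicit result is that of Chen, Ghai, Hazan and Megretski [12], who identify an invertible input matrix with large probing inputs. Their efficient algorithm tolerates misspecification of order $1/\sqrt n$, and their dimension-free variant uses exponentially many probes. Their problem also contains an unknown unstable drift, so its bounds are not directly comparable with ours. Under our torque limits, identification can itself take exponential time (Proposition 4.1), so the design below avoids it. Table 1 summarises the settings.

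**Table 1.** Settings of related studies.

| Study | Input matrix | Input limits | Period compared with the model-based optimum |
|---|---|---|---|
| [1] | positive definite | prescribed | no |
| [3, 4] | sign-definite, known bounds | derived from model bounds | no |
| [5] | identity | not prescribed | no |
| [8, 9, 11] | unknown | not prescribed | no (continuous time) |
| [12] | invertible, known singular-value bounds | none | no (discrete time) |
| This article | invertible, no known bounds | prescribed, any positive margin | factor $\Theta(n)$ for fixed $\rho$ |

Under the regularity and margin assumptions of Section 2, the contributions are as follows.

1. We give a bounded adaptive law for an integrator with an arbitrary invertible, slowly varying input matrix. Its error bound, measured in input coordinates, is linear in $n$ and independent of that matrix (Theorem 3.1). The law yields prescribed-time tracking for EL systems with encoders or uncalibrated sensors (Theorem 3.2).
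2. For every sufficiently small symmetric convex tube, the policy matches every model-based controller at a cost of $1600\rho^3n$ in period (Theorem 3.4).
3. No deterministic controller improves the order in $n$ when the tube must hold from time zero. This is true even with encoders, constant inertia and continuous monitoring (Theorem 3.5).

The time-base generator and the filtered error are taken from [1, 13], but no theorem of [1] is used. The proof of Theorem 3.1 draws on the perceptron argument [14], on Blackwell's choice of an action that cancels a cross term [15], and on leakage [16]. Theorem 3.4 uses the familiar device of mirrored disturbances (see, e.g., [17]), and Theorem 3.5 adapts the resisting oracle of Nemirovsky and Yudin [18]. To our knowledge, the adaptive law and the two matching bounds are new.

Section 2 formulates the problem and the policy. Section 3 proves the upper and lower bounds, Section 4 discusses their scope, and Section 5 concludes.

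**Notation.** We write $\|\cdot\|$ for the Euclidean and induced norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbb B$ for the closed unit ball of $\mathbb R^n$. The standard basis vectors are $\mathbf e_i$. For a vector $x$ and a square matrix $Z$, $[x,Z]$ is the $n\times(n+1)$ matrix with first column $x$. Differential equations hold almost everywhere.

## 2 Methodology

### 2.1 Problem Statement

Consider the system

$$
M(q)\ddot q+C(q,\dot q)\dot q+G(q)+F(\dot q)+d(t)=u,\qquad y=\phi(q), \tag{1}
$$

with $q,u,y\in\mathbb R^n$. The input must lie in a compact box $\mathcal U$, and $(q,\dot q)$ must lie in a box of position and velocity limits. The measured signals are $y$ and $\dot y$. Encoders correspond to $\phi(q)=q$.

Given a reference $y_r$ and a settling time $T$, let $e=y-y_r$. With $v=\min\{t/T,1\}$, define the planned motion and the associated error by

$$
\begin{aligned}
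y_d&=y_r+(1-10v^3+15v^4-6v^5)\,e(0)+T(v-6v^3+8v^4-3v^5)\,\dot e(0),\\
\varepsilon&=y-y_d .
\end{aligned}\tag{2}
$$

Then $\varepsilon(0)=\dot\varepsilon(0)=0$, and $\varepsilon=e$ for $t\ge T$.

**Assumption 2.1.** $M$ is $C^1$, symmetric and positive definite, and $C,G,F$ are locally Lipschitz. The map $\phi$ is a $C^3$ diffeomorphism from an open set $\mathcal Q\subset\mathbb R^n$ onto its image. The controller knows neither these functions nor bounds on them.

**Assumption 2.2.** The admissible disturbances are the measurable functions with $\|d(t)\|\le\bar d$.

**Assumption 2.3.** The motion $y_d$ is $C^2$, stays in a compact subset of $\phi(\mathcal Q)$, and has bounded first and second derivatives.

Let $J$ be the Jacobian of $\phi$. In the measured coordinates, (1) reads $D(y)\ddot y+f(y,\dot y)+d=u$, where

$$
D=MJ^{-1},\qquad f=C\dot q+G+F-D\dot J\dot q .
$$

Put

$$
N(t)=D(y_d(t)),\qquad \tau(t)=N(t)\ddot y_d+f(y_d,\dot y_d)+d(t).
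$$

The *load* $\tau$ is the torque that exact tracking would require. The matrix $N$ is invertible, but need not be symmetric or definite. With encoders, $N\dot\varepsilon$ is the velocity error expressed as a momentum.

**Assumption 2.4.** There are a known compact convex set $U\subset\mathcal U$ and a known $\delta>0$ such that $\tau(t)+2\delta\mathbb B\subset U$ for all $t$ and all admissible $d$.

We write $R=\operatorname{diam}U$ and $\rho=R/\delta$, so that $\rho\ge4$. The next lemma collects the nonlinearity of the plant into one rate, which is used only in the analysis.

**Lemma 2.5.** *There is $\Lambda\ge0$ with the following properties. First, $\|\dot NN^{-1}\|\le\Lambda$, and hence*

$$
\|N(t)N(t')^{-1}-I\|\le e^{\Lambda|t-t'|}-1 . \tag{3}
$$

*Second, let $\mathcal E=\Lambda^2\|N(t)\varepsilon\|+\Lambda\|N(t)\dot\varepsilon\|$. Whenever $\mathcal E\le R$, $u\in\mathcal U$ and $\|d\|\le\bar d$, we have $y_d+\varepsilon\in\phi(\mathcal Q)$ and*

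$$
N\ddot\varepsilon=u-\tau+\Delta,\qquad\|\Delta\|\le\mathcal E. \tag{4}
$$

*If $D$ and $f$ are constant and $\phi(\mathcal Q)=\mathbb R^n$, one may take $\Lambda=0$.*

*Proof.* The functions $N,N^{-1},\dot N$ are bounded, and (3) follows from Gronwall's inequality. The equation in (4) holds with

$$
\Delta=N\big[\Psi(y,\dot y)-\Psi(y_d,\dot y_d)\big],\qquad \Psi(y,\dot y)=D(y)^{-1}\big(u-d-f(y,\dot y)\big).
$$

The map $\Psi$ is Lipschitz, uniformly in $u$ and $d$, on a compact neighbourhood of the closure of the planned motion. For large $\Lambda$, the condition $\mathcal E\le R$ keeps $(y,\dot y)$ in that neighbourhood, and $\mathcal E$ dominates the Lipschitz bound. In the constant case, $\dot N=0$ and $\Delta=0$. ∎

**Remark 2.6.** Apart from its margin, Assumption 2.4 is necessary. Suppose that inputs in $U$ can make $(\varepsilon,\dot\varepsilon)$ uniformly as small as desired. Average (4) over any interval and integrate $N\ddot\varepsilon$ by parts. In the limit, the average of $\tau$ belongs to $U$. Hence $\tau(t)\in U$ almost everywhere.

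**Definition 2.7.** A *tube* is a nonempty closed convex set $\Omega=-\Omega\subset\mathbb R^{2n}$. A controller *keeps* $\Omega$ if, for every admissible disturbance, the solution exists and $(\varepsilon(t),\dot\varepsilon(t))\in\Omega$ for all $t\ge0$.

Suppose that the planned motion has positive clearance from the state limits. Keeping a small enough tube then enforces those limits and gives any prescribed bound on $(e,\dot e)$ for $t\ge T$. This is the prescribed-time prescribed-bound (PTPB) objective of [1].

**Definition 2.8.** A *controller with dwell time $H$* is a deterministic rule that updates an input in $\mathcal U$ at $t=0$ and at later instants, holding it constant in between. Consecutive updates are at least $H$ apart. The decision to update at time $t$, and the new value, may depend on all measurements on $[0,t]$. The controller is *model-based* if it may also depend on $M,C,G,F,\phi$ and $\bar d$.

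This class contains sampled-data, self-triggered, periodic event-triggered and continuously monitored event-triggered controllers with minimum inter-event time $H$.

*Problem.* Suppose that a model-based controller with dwell time $H$ keeps $\Omega$. How short a monitoring period is needed to keep $\Omega$ without the model?

### 2.2 Adaptive PETC Design

Fix a monitoring period $h>0$ and set

$$
\ell=16n\rho^3h,\qquad \mathcal K=\frac1{18\ell},\qquad s=4\rho\sqrt n,\qquad \sigma\in\Big[\frac1{2n\rho^2},\frac12\Big]. \tag{5}
$$

The filtered error is $\xi=\dot\varepsilon+\mathcal K\varepsilon$. At time $jh$ the controller reads $x_j=\xi(jh)+\zeta_j$, where $\zeta_j$ is a measurement error, and applies $u_j$ on $[jh,(j+1)h)$. It stores one $n\times n$ matrix, with $Z_0=0$. The initial held value $u_{-1}\in U$ is arbitrary.

*No event.* If $x_j\in Z_j\mathbb B$, set

$$
u_j=u_{j-1},\qquad Z_{j+1}=(1-\sigma)Z_j. \tag{6}
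$$

*Event.* If $x_j\notin Z_j\mathbb B$, choose $(\alpha_j,w_j)\in\mathbb R\times\mathbb R^n$ with

$$
\alpha_jx_j+Z_jw_j=0,\qquad\alpha_j\ge0,\qquad\max\{\alpha_j,\|w_j\|/s\}=1, \tag{7}
$$

and set

$$
u_j\in\operatorname*{arg\,max}_{u\in U}w_j^\top u,\qquad Z_{j+1}=Z_j+(x_{j+1}-x_j)w_j^\top. \tag{8}
$$

The matrix $Z_{j+1}$ is formed when $x_{j+1}$ arrives, and ties are broken by any fixed rule. A solution of (7) always exists, because $[x_j,Z_j]$ has a nonzero null vector, whose sign and length can be adjusted. Events are at least $h$ apart and $u_j\in U$, so Zeno behaviour is excluded and the input constraint holds.

**Remark 2.9.** Two facts drive the design. When $\alpha_j=1$, the update of $[x_j,Z_j]$ is made along its null vector, so its Frobenius norm changes only to second order, in every coordinate system. At the same time, the torque margin makes the trace of $NZ_j$ increase to first order, whatever $N$ is. A matrix of bounded norm has bounded trace, so a large error cannot persist.

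## 3 Stability Analysis

We first analyse the sampled loop and then return to the EL system. Put

$$
r_*=16n\rho^3\delta=16n\rho^2R,\qquad\eta=\frac{\delta}{48\sqrt n}.
$$

**Theorem 3.1.** *Apply (6)–(8), from any $x_0$ and $Z_0$, to*

$$
x_{j+1}=x_j+N_j^{-1}(u_j-\tau_j), \tag{9}
$$

*where the $N_j$ are invertible and $\tau_j+\delta\mathbb B\subset U$. The vector $\tau_j$ may depend on $u_j$ and on the past. Let $r_0=\max\{r_*,\|N_0[x_0,Z_0]\|_F\}$, and suppose that $\|N_{j+1}N_j^{-1}-I\|\le\eta/r_0$. Then, for as long as these hypotheses hold,*

$$
\|N_jx_j\|\le2\max\{r_*,\,r_0-j\eta\}. \tag{10}
$$

For a constant matrix the result is global. If also $Z_0=0$, a large initial error at most doubles, and the error enters the set $\|Nx\|\le32n\rho^3\delta$ in finite time.

*Proof.* Let

$$
X_j=N_j[x_j,Z_j],\qquad E=\frac1{\sqrt n}[0,I],\qquad r_j=\max\{r_*,r_0-j\eta\}.
$$

Note that $\|E\|_F=1$. We prove by induction that

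$$
\|X_j-r_jE\|_F\le2r_j. \tag{11}
$$

The first column of $X_j-r_jE$ is $N_jx_j$, so (11) implies (10). The case $j=0$ follows from the triangle inequality.

Assume (11) at step $j$. Drop the index and write

$$
X=[p,Y],\qquad a=u_j-\tau_j,\qquad X^+=N_j[x_{j+1},Z_{j+1}].
$$

Then $\|p\|\le2r$, and $\|a\|\le R$ because $u_j,\tau_j\in U$. We claim that

$$
\|X^+-rE\|_F\le2r-6\eta. \tag{12}
$$

*Case 1: an event occurs.* If $\alpha=1$, then $x=-Zw\notin Z\mathbb B$, so $\|w\|>1$. If $\alpha<1$, then $\|w\|=s$. In both situations,

$$
1\le\|w\|\le s,\qquad0\le1-\alpha\le\|w\|/s.
$$

The point $\tau_j+\delta w/\|w\|$ belongs to $U$, so (8) gives $w^\top a\ge\delta\|w\|$. Moreover, $X^+=X+a\,[1,w^\top]$, and (7) gives $p+Yw=(1-\alpha)p$. Therefore

$$
\begin{aligned}
\|X^+-rE\|_F^2-\|X-rE\|_F^2
&=2(1-\alpha)a^\top p-\frac{2r}{\sqrt n}\,w^\top a+\|a\|^2(1+\|w\|^2)\\
&\le\|w\|\Big(\frac{4rR}{s}-\frac{2r\delta}{\sqrt n}+2sR^2\Big).
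\end{aligned}
$$

By (5), we have $4rR/s=r\delta/\sqrt n$ and $2sR^2=r_*\delta/(2\sqrt n)$. Since $r\ge r_*$ and $\|w\|\ge1$, the difference is at most $-r\delta/(2\sqrt n)$. The inequality $\sqrt{4r^2-b}\le2r-b/(4r)$ now gives

$$
\|X^+-rE\|_F\le2r-\frac{\delta}{8\sqrt n},
$$

which is (12).

*Case 2: no event occurs.* Here $p\in Y\mathbb B$, so $\|p\|\le\|Y\|_F$. With $c=r/\sqrt n$, we have the identity

$$
\|(1-\sigma)Y-cI\|_F^2=(1-\sigma)\|Y-cI\|_F^2+\sigma r^2-\sigma(1-\sigma)\|Y\|_F^2.
$$

Since $\sigma\le1/2$, it follows that

$$
\big\|[p,(1-\sigma)Y]-rE\big\|_F^2\le\Big(1-\frac\sigma2\Big)\|X-rE\|_F^2+\sigma r^2\le(4-\sigma)r^2.
$$

Adding $a$ to the first column gives

$$
\|X^+-rE\|_F\le2r-\frac{\sigma r}{4}+R\le2r-R,
$$

because $\sigma r_*\ge8R$. As $R\ge6\eta$, this proves (12).

*Completion of the step.* By (12), $\|X^+\|_F\le3r$. Since $X_{j+1}=N_{j+1}N_j^{-1}X^+$ and $r\le r_0$, we get $\|X_{j+1}-X^+\|_F\le3\eta$. Finally, $0\le r-r_{j+1}\le\eta$, so

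$$
\|X_{j+1}-r_{j+1}E\|_F\le2r-3\eta+(r-r_{j+1})\le2r_{j+1}.\qquad∎
$$

**Theorem 3.2.** *Let Assumptions 2.1–2.4 hold. Suppose that*

$$
\Lambda\ell\le\frac1{96\sqrt n}\qquad\text{and}\qquad\|N(jh)\zeta_j\|\le\frac{\delta h}{10}\quad\text{for all }j. \tag{13}
$$

*Under the policy (5)–(8), the solution of (1) exists for all $t\ge0$ and satisfies*

$$
\|N(t)\varepsilon(t)\|\le72\,\delta\ell^2,\qquad\|N(t)\dot\varepsilon(t)\|\le7\,\delta\ell. \tag{14}
$$

*In particular, these bounds hold for $(e,\dot e)$ when $t\ge T$. If the planned motion has positive clearance from the state limits, the SIT constraints hold for all sufficiently small $h$.*

*Proof.* Let $t^*>0$ be the supremum of the times up to which the solution exists and $\|N\xi\|\le3\delta\ell$. We work on $[0,t^*)$.

*Step 1: bounds from the filter.* We have

$$
\frac{d}{dt}(N\varepsilon)=(\dot NN^{-1}-\mathcal KI)N\varepsilon+N\xi,\qquad\varepsilon(0)=0,
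$$

and $\Lambda\le\mathcal K/4$ by (13). Hence

$$
\|N\varepsilon\|\le\frac{3\delta\ell}{\mathcal K-\Lambda}\le\frac{4\delta\ell}{\mathcal K}=72\delta\ell^2,\qquad
\|N\dot\varepsilon\|\le\|N\xi\|+\mathcal K\|N\varepsilon\|\le7\delta\ell.
$$

Thus (14) holds on $[0,t^*)$. Together with (13), it gives $\mathcal E\le\delta/9$ and $\mathcal K\|N\dot\varepsilon\|\le7\delta/18$. By (4),

$$
N\dot\xi=u-\tilde\tau,\qquad\tilde\tau=\tau-\Delta-\mathcal KN\dot\varepsilon,\qquad\tilde\tau+\tfrac32\delta\mathbb B\subset U.
$$

In particular, $\|N\dot\xi\|\le R$. Similarly, $\|N\ddot\varepsilon\|\le R$.

*Step 2: the sampled loop.* Put $N_j=N(jh)/h$ and $\mu=2\Lambda h$. Since $r_*h=\delta\ell$, condition (13) gives $\mu\le\eta/r_*$. In particular, $\mu\le1/48$ and $\mu R\le\delta/48$. By (3), $\|N(t)N(t')^{-1}-I\|\le\mu$ whenever $|t-t'|\le h$.

For $(j+1)h<t^*$, integrating $\dot\xi$ gives

$$
N_j(x_{j+1}-x_j)=u_j-\frac1h\int_{jh}^{(j+1)h}\tilde\tau\,dt+b_j,\qquad
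\|b_j\|\le\mu R+(2+\mu)\frac{\delta}{10}\le\frac\delta2 .
$$

Because $U$ is convex, this has the form (9) with $\tau_j+\delta\mathbb B\subset U$. Also $r_0=r_*$, since $x_0=\zeta_0$ and $Z_0=0$. Theorem 3.1 yields $\|N(jh)x_j\|\le2\delta\ell$ whenever $jh<t^*$.

*Step 3: continuation.* For $t\in[jh,(j+1)h]$ with $t<t^*$,

$$
\|N(t)\xi(t)\|\le(1+\mu)\Big(2\delta\ell+\frac{\delta h}{10}+Rh\Big)\le\frac52\,\delta\ell,
$$

where we used $\delta h\le Rh\le\delta\ell/256$. Suppose that $t^*$ is finite. By (14) and Lemma 2.5, the state remains in a compact subset of its domain on $[0,t^*)$. The solution therefore extends past $t^*$, and $\|N\xi\|<3\delta\ell$ persists for a further interval. This contradicts the definition of $t^*$.

The last two assertions follow from (2) and the boundedness of $N^{-1}$. ∎

**Remark 3.3.** After the initial instant, two position samples per period can replace the velocity measurement. Put $h'=h/(6\rho)$ and $x_0=0$. For $j\ge1$, replace $\dot\varepsilon(jh)$ by $(\varepsilon(jh)-\varepsilon(jh-h'))/h'$. By Step 1, the resulting error satisfies $\|N(jh)\zeta_j\|\le(1+\mu)Rh'/2\le\delta h/10$ for $jh<t^*$. This is all that the proof needs.

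### 3.1 Analysis of the Monitoring Period

The bounds (14) have the same shape as the set of errors that the disturbance can force on any controller. This gives the main comparison. From here on, measurements are exact.

**Theorem 3.4 (upper bound).** *Let Assumptions 2.1–2.4 hold with $\delta\le\bar d$. Let $\Omega$ be a tube such that*

$$
\Lambda^2\|N(t)\varepsilon\|+\Lambda\|N(t)\dot\varepsilon\|\le\frac{\bar d}{200\sqrt n}\qquad\text{for all }t\ge0,\ (\varepsilon,\dot\varepsilon)\in\Omega. \tag{15}
$$

*If some model-based controller with dwell time $H$ keeps $\Omega$, then the policy (5)–(8) keeps $\Omega$ for every*

$$
h\le\frac{H}{1600\,\rho^3n}. \tag{16}
$$

For a given plant and planned motion, (15) holds for every tube of sufficiently small diameter. When $\Lambda=0$, it holds for every tube.

*Proof.* Put $L=\min\{H,1/(12\Lambda)\}$, with $L=H$ if $\Lambda=0$. Fix $t_0\ge0$ and write $\hat N=N(t_0)$. We first show that

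$$
\Big\{(\varepsilon,\dot\varepsilon):\ \|\hat N\varepsilon\|\le\frac{\bar dL^2}{14},\ \ \|\hat N\dot\varepsilon\|\le\frac{\bar dL}{14}\Big\}\subset\Omega. \tag{17}
$$

*Step 1: an interval on which the input cannot react.* If some admissible disturbance makes the model-based controller update at a time $t_1\in[t_0,t_0+L]$, fix that disturbance on $[0,t_1]$. Otherwise, put $t_1=t_0$ and fix any admissible disturbance on $[0,t_1]$. In either case, the input on $[t_1,t_1+L)$ is the same for all admissible continuations.

*Step 2: mirrored disturbances.* Continue with $d^\pm=\mp g$, where $\|g(t)\|\le\bar d$. Let $\varepsilon^\pm$ be the resulting errors and put $z=(\varepsilon^+-\varepsilon^-)/2$. Then $z(t_1)=\dot z(t_1)=0$, and $(z,\dot z)\in\Omega$ by symmetry and convexity.

By (4) and (15), $\|N\ddot z-g\|\le\bar d/4$ on $[t_1,t_1+L]$. By (3), $\|\hat NN^{-1}-I\|\le e^{1/6}-1<1/5$ on this interval. Hence

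$$
\|\hat N\ddot z-g\|\le\frac{\bar d}{4}+\frac15\cdot\frac{5\bar d}{4}=\frac{\bar d}{2}.
$$

Given $a,b\in\mathbb R^n$, choose $g(t_1+L-vL)$ of length $\bar d$ in the direction of $av+b$, for $0\le v\le1$. At time $t_1+L$,

$$
\frac{a^\top\hat Nz}{L^2}+\frac{b^\top\hat N\dot z}{L}
=\int_0^1(av+b)^\top\hat N\ddot z(t_1+L-vL)\,dv
\ge\frac{\bar d}2\int_0^1\|av+b\|\,dv .
$$

Let $P_1=a/4+b$ and $P_2=3a/4+b$. Jensen's inequality on the two halves of $[0,1]$ bounds the last integral below by $(\|P_1\|+\|P_2\|)/2$. Since $a=2(P_2-P_1)$ and $b=(3P_1-P_2)/2$, this is at least $(\|a\|+\|b\|)/7$.

Thus the support function of $\Omega$ dominates that of the set on the left of (17). As $\Omega$ is closed and convex, (17) follows.

*Step 3: comparison.* Combining (17) with (15) gives $\Lambda L\le0.07/\sqrt n<1/12$, and so $L=H$. Condition (16) means that $\ell\le H/100$. Hence (13) holds, and

$$
72\delta\ell^2\le\frac{\bar dH^2}{14},\qquad7\delta\ell\le\frac{\bar dH}{14}.
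$$

By (14) and (17), the error under the proposed policy belongs to $\Omega$ at time $t_0$, which was arbitrary. ∎

We next show that the factor $n$ is needed even in the original setting of [1], with encoders and joint-wise velocity limits.

**Theorem 3.5 (lower bound).** *Let $n\ge4$ and $H,\bar d>0$, and let the torque box contain $\bar d\,\mathbb B$. Consider the plants*

$$
M\ddot q+d=u,\qquad y=q,\qquad q(0)=\dot q(0)=0,\qquad y_d=0.
$$

*There are a compact family $\mathcal M$ of constant symmetric positive definite matrices and a tube $\Omega=\{|\dot q_i|\le\omega_i,\ 1\le i\le n\}$ with the following properties.*

*(a) For each $M\in\mathcal M$, a model-based controller with dwell time $H$ keeps $\Omega$.*

*(b) If a single controller has dwell time $h$ and keeps $\Omega$ for all $M\in\mathcal M$, then $h\le3H/(n-3)$.*

*Proof.* *Step 1: the family.* Let $m=n-1$, $\bar u=\max_{u\in\mathcal U}\|u\|$ and $\beta=\bar d/(12\bar u)\le1/12$. Define a symmetric positive definite tridiagonal $m\times m$ matrix $S$ by

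$$
z^\top Sz=\Gamma\Big(z_1^2+\sum_{i=1}^{m-1}(z_i-\beta z_{i+1})^2\Big),
$$

with $\Gamma$ so large that $\|S^{-1}\|\le\beta$. Let $\vartheta\in\mathbb R^m$ be the positive unit vector with $\vartheta_i=\beta\vartheta_{i+1}$. Then

$$
S\vartheta=\Gamma\vartheta_1\mathbf e_1,\qquad\|(\vartheta_1,\dots,\vartheta_{m-1})\|\le\beta. \tag{18}
$$

For an orthogonal matrix $Q=[g_1,\dots,g_m]$, put $\theta=Q\vartheta$, $S_Q=QSQ^\top$ and

$$
M_Q^{-1}=\begin{pmatrix}\beta+\vartheta^\top S^{-1}\vartheta&\theta^\top\\ \theta&S_Q\end{pmatrix}.
$$

The Schur complement of $S_Q$ equals $\beta$, so this matrix is positive definite. Its first row has norm at most $\sqrt{1+4\beta^2}<9/8$. Let $\mathcal M$ consist of all the $M_Q$, and set

$$
\omega_1=\tfrac98\bar dH,\qquad\omega_i=\bar dH\max_Q\|M_Q^{-1}\|\quad(i\ge2).
$$

*Step 2: proof of (a).* Let $p=M\dot q$, and apply $u=-p(jH)/H$ on $[jH,(j+1)H)$. For $0\le t\le H$,

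$$
\|p(jH+t)\|\le(1-t/H)\|p(jH)\|+t\bar d.
$$

By induction, $\|p\|\le\bar dH$ and $\|u\|\le\bar d$ at all times. Hence the input is admissible and $\Omega$ is kept.

*Step 3: proof of (b).* Split $u=(u^{(1)},u')$ and $q=(q_1,q')$ into the first coordinate and the remaining $m$. With $d_0=\bar d-\beta\bar u$, take

$$
d=\big(0,\ d_0\theta+u^{(1)}S_Q^{-1}\theta\big).
$$

Then $\|d\|\le\bar d$, and direct multiplication using (18) gives

$$
\ddot q_1=\beta u^{(1)}+\theta^\top u'-d_0,\qquad\ddot q'=S_Qu'-d_0\Gamma\vartheta_1g_1. \tag{19}
$$

Let $k=\lfloor(n-2)/2\rfloor$. The controller makes at most $k$ updates on $[0,kh)$, which we number from $j=0$. We choose the columns of $Q$ as these updates occur. Fix any unit vector $g_1$. At update $j$, extend the orthonormal list by $g_{2j+2}$ so that

$$
u'\in\operatorname{span}\{g_1,\dots,g_{2j+2}\},
$$

and then by any further vector $g_{2j+3}$. There is room for both, because $2k+1\le m$.

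The vector $Q^\top u'$ is supported on its first $2j+2$ coordinates, and $S$ is tridiagonal. Until the next update, the right-hand sides of (19) therefore depend only on columns that have already been chosen. Later choices do not alter any earlier measurement or decision. Completing $Q$ arbitrarily at the end produces a fixed plant in $\mathcal M$ and a fixed admissible disturbance that generate this run.

On $[0,kh)$, the vector $u'$ is orthogonal to $g_m$, so $|\theta^\top u'|\le\beta\bar u$ by (18). Then (19) gives

$$
\ddot q_1\le-\bar d+3\beta\bar u=-\tfrac34\bar d.
$$

Keeping $\Omega$ requires $\frac34\bar d\,kh\le\frac98\bar dH$. Since $k\ge(n-3)/2$, this gives (b). ∎

**Remark 3.6.** The hypotheses of Theorem 3.4 imply $R\ge2\bar d+4\delta$, so $\rho\ge6$. Conversely, fix any $\rho\ge6$. Put $\delta=2\bar d/(\rho-4)$ and $U=(\bar d+2\delta)\mathbb B$, and take any torque box containing $U$. The plants of Theorem 3.5 then satisfy those hypotheses with $\Lambda=0$. Thus the worst-case ratio between the model-based and model-free dwell times lies between

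$$
\frac{n-3}{3}\qquad\text{and}\qquad1600\,\rho^3n .
$$

The lower bound allows continuous monitoring, while the upper bound uses only periodic monitoring.

## 4 Results and Discussion

The results of this article are analytical, and no simulation or experiment is reported. This section treats two special cases and then explains the limits of the method.

### 4.1 Two special cases

*A rotated sensor.* The inertia matrices in Theorem 3.5 are ill-conditioned. With an uncalibrated sensor, the linear cost appears even for $M=I$. Let $y=Oq$ with $O$ an unknown orthogonal matrix, so that $\ddot y=O(u-d)$. The controller in Step 2 of the last proof keeps the tube $\|\dot y\|\le\bar dH$.

Against a model-free controller with dwell time $h$, construct $O$ as the updates occur. Map the successive Gram–Schmidt vectors of the first $n-1$ inputs to $\mathbf e_1,\mathbf e_2,\dots$, and take the constant disturbance $d=\bar d\,O^\top\mathbf e_n$. The measurements depend only on choices already made, and $\ddot y_n=-\bar d$ on $[0,(n-1)h)$. Keeping the tube therefore requires $h\le H/(n-1)$.

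*Loads near the corners of the box.* Let $\mathcal U=[-1,1]^n$. If the load stays in $(1-\gamma)\mathbb B$, one can take $U=\mathbb B$ and $\rho=4/\gamma$, independently of $n$. If the load is only known to stay in $(1-\gamma)\mathcal U$, take $U=\mathcal U$. Then (8) is a joint-wise relay on the signs of $w_j$, and $\rho=4\sqrt n/\gamma$. Theorem 3.2 applies with $\ell=1024\,n^{5/2}\gamma^{-3}h$. This bound is still polynomial and independent of the inertia, but we do not claim that its exponent is optimal.

### 4.2 Identification and partial measurement

The following proposition shows that the linear bound cannot be obtained by first estimating the input matrix. It also shows that the bound fails if only one unknown coordinate is measured.

**Proposition 4.1.** *Let $U=\mathbb B$, allow all loads with $\|\tau_j\|\le1/2$, and let $k<\frac12e^{n/32}$ be a positive integer.*

*(a) For every deterministic controller of (9), there is a unit vector $\theta$ such that the observations $x_{j+1}-x_j=u_j$, $j<k$, are consistent with every constant matrix $N=I-\lambda\theta\theta^\top$, $\lambda\in[0,2]\setminus\{1\}$.*

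*(b) Suppose that only a scalar $z_j$ is measured, where $z_0=0$ and $z_{j+1}=z_j+\theta^\top(u_j-\tau_j)$ for an unknown unit vector $\theta$. For every deterministic controller, some $\theta$ and some admissible loads give $z_k=k/4$.*

*Proof.* Let $u_0,\dots,u_{k-1}\in\mathbb B$, and let $\theta$ be uniform on $\{\pm n^{-1/2}\}^n$. Hoeffding's inequality gives

$$
\Pr\big(|\theta^\top u_j|>1/4\big)\le2e^{-n/32}.
$$

By the union bound, some $\theta$ satisfies $|\theta^\top u_j|\le1/4$ for all $j<k$.

For (a), apply this to the inputs generated by the stated observations, and take $\tau_j=\lambda\theta\theta^\top u_j$. For (b), apply it to the inputs generated by the observations $z_j=j/4$, and take $\tau_j=(\theta^\top u_j-1/4)\theta$. In both cases $\|\tau_j\|\le1/2$, and the observations are reproduced. ∎

By (a), the condition number of $N$, and even the sign of its determinant, can remain undetermined for exponentially many steps. Theorem 3.1 bounds the error throughout that time.

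Three further limits should be noted. First, the numerical constants and the power $\rho^3$ have not been optimised. Second, the lower bound uses the requirement that the tube hold from time zero, as state constraints must; it is not a statement about steady-state accuracy. Third, although the policy runs without bounds on the plant, checking Assumption 2.4 and certifying a particular period for a particular tube require information about it.

## 5 Conclusion

For fully actuated EL systems with a fixed relative torque margin, a monitoring rate higher by a factor of order $n$ replaces knowledge of the dynamics and of the sensor calibration. This holds for every sufficiently small symmetric convex tube and under unchanged torque limits. No deterministic controller achieves a smaller order in the worst case when the tube is enforced from time zero. The policy that attains this order stores one matrix and computes one null vector per event. The sharp dependence on the margin, and the sharp order for loads that fill a torque box, remain open.
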